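# Capturing Gaussian Boson Samples Classically: Limits on Planted Biclique and Dense Subgraph Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Boson Sampling (GBS) has been proposed as a source of good vertex sets for clique and dense subgraph problems. Nonnegative graph encodings can be simulated classically, but general encodings are believed to be hard to simulate. We show that simulation is unnecessary when a sample is valued for what it contains. Given a description of any Gaussian state and a photon bound $m$, a classical algorithm lists $O(m\log^2 m)$ modes in polynomially many real-arithmetic operations. If one run of the device lands in a family of patterns of at most $m$ photons with probability $\delta$, the list contains a member of that family with probability at least $\delta^2/2$. Its first $O(m\log^2(1/\varepsilon))$ entries already contain all but $\varepsilon m$ photons of that member. The family is arbitrary, and no loss, positivity or randomness of the interferometer is assumed. Consequently, the weight of a subgraph read off a sample of at most $k$ photons is matched classically by a $k$-vertex subgraph, up to a universal constant factor. Likewise, if samples of at most $m$ photons contain about $\sqrt m$ vertices on each side of a planted biclique, up to logarithmic factors, then the biclique can be recovered classically. In both cases the success probability is at worst squared, up to a constant. The proof transfers the Kahn–Kalai argument of Park and Pham to photon-count distributions.

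## I. Introduction

The *planted biclique problem* asks for a complete $K\times K$ subgraph hidden in a random bipartite graph with $n$ vertices per side [1]. As for the planted clique problem [2], efficient algorithms are known when $K=\Omega(\sqrt n)$ [3], and none is expected when $\log n\ll K\ll\sqrt n$. Its worst-case relative is the *densest $k$-subgraph problem* [4].

*Gaussian Boson Sampling* (GBS) [5], a variant of Boson Sampling [6], has been proposed for dense subgraph and clique search [7–9]. One encodes a graph in a Gaussian state of light, counts photons, and reads the occupied modes as a set of vertices. Chen, Massoulié and Towsley [10] analyzed this approach rigorously for planted bicliques. For the adjacency-matrix encoding, they showed that the bias in a node's sampling frequency is smaller than its fluctuations when $K=o(\sqrt n)$. They left open whether more elaborate uses of GBS can do better.

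Nonnegative encodings are now well understood. After the quantum-inspired sampler of Oh et al. [11] and the Markov chains of Zhang et al. [12], Anand et al. [13] sampled the GBS distribution of any graph in classical polynomial time. These methods depend on positivity. Other recent algorithms rely on photon loss [14, 15], or estimate statistics of the output without producing a sample [16, 17].

A device, however, may be programmed with signed or complex entries, with displacements, or with any matrix computed from the graph. Classical simulation is then believed to be impossible in general. The review [18] names signed matrices and engineered peaked distributions as remaining routes to an advantage, and Mer et al. [9] raise a related question for complex weights. Oh et al. [11, Sec. V] single out problems with exponentially many good outcomes, each of tiny probability. We therefore ask: *can some encoding make GBS produce good vertex sets that a classical algorithm cannot approach?*

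We answer no, provided that the classical set may be somewhat larger than the sample. Our results are as follows.

1. For every Gaussian state with a given description, a classical sampler with $O(m\log^2m)$ output entries captures outcomes of at most $m$ photons. If the device hits a family of such outcomes with probability $\delta$, the classical output contains a member of the family with probability at least $\delta^2/2$. A constant-factor enlargement suffices to miss at most $m/100$ photons (Theorem 4).

2. Suppose that a sample of at most $m$ photons contains $\tau\ge C\sqrt{m\log n}\,\log(m/\tau)$ planted vertices on each side with probability $\delta$. Then, for a typical planted graph, a classical algorithm recovers the biclique with probability at least $\delta^2/4$ (Corollary 7). This holds for every encoding and throughout the conjectured hard regime.

3. For any graph with nonnegative edge weights, the weight spanned by a sample of at most $k$ photons is matched classically within a universal constant factor. The classical set has at most $k$ vertices, and a success probability $\delta$ becomes at least $\delta^2/2$ (Corollary 9).

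These are uniform algorithms and use no complexity assumption. They do not address arbitrary post-processing of samples; Section V describes their scope.

Section II fixes the model. Section III presents the sampler and two lemmas. Section IV states the main theorem and its consequences. Section V includes a version for Fock-state Boson Sampling, and Section VI concludes. The appendices contain the full proofs.

## II. Background and Problem Setup

We first recall the two graph problems and then describe GBS with a general encoding.

### A. Planted Biclique and Dense Subgraph Problems

Fix $p\in(0,1)$. Following [10], a graph $G'\sim\mathrm{ER}(n,n,p,K,K)$ has two sides of $n$ vertices. Uniformly random sets $\mathcal A_0,\mathcal B_0$ of size $K$, one on each side, are completely joined. Every other cross pair is an edge independently with probability $p$. The task is to recover $(\mathcal A_0,\mathcal B_0)$.

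For a loopless graph with nonnegative edge weights, let $e(S)$ be the total weight inside a vertex set $S$. The densest $k$-subgraph problem is to maximize $e(S)$ subject to $|S|\le k$.

### B. Gaussian Boson Sampling

A *pattern* on $M$ modes is a vector $s\in\mathbb N^M$ of photon counts. For a nonnegative vector, $|s|$ is the sum of its entries. We write $z^s=\prod_jz_j^{s_j}$, $s!=\prod_js_j!$ and $\binom st=\prod_j\binom{s_j}{t_j}$. The order $s\le t$ and the positive part $(s-t)_+$ are coordinatewise.

We use the Bargmann representation [19]. For a subspace $L\subseteq\mathbb C^M$, let $\gamma_L$ be the probability measure on $L$ with density proportional to $e^{-\|z\|^2}$, and put $\gamma=\gamma_{\mathbb C^M}$. A pure state is an entire function $f$ with $\|f\|^2=\int|f|^2d\gamma=1$. The monomials $e_s=z^s/\sqrt{s!}$ form an orthonormal basis, and photon counting has law

$$\mu_f(s)=|\langle e_s,f\rangle|^2 .$$

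Inner products are conjugate-linear in the first argument. The pure Gaussian states are

$$\psi_{B,c}(z)\propto\exp\left(\tfrac12z^{T}Bz+c^{T}z\right),\qquad B=B^T,\quad\|B\|<1. \tag{1}$$

For $c=0$, a collision-free pattern has probability proportional to $|\mathrm{Haf}(B_s)|^2$.

By Williamson's decomposition, every mixed Gaussian state is a pure Gaussian state subjected to a random Gaussian displacement [20, 21]. It is thus a mixture of states $\psi_{B,c}$ with fixed $B$ and Gaussian $c$. Both $B$ and the law of $c$ are computable from its mean and covariance. We write $\mu$ for its photon-count law. This covers loss and thermal noise as well as the ideal device.

An *encoding* of a graph is any Gaussian state together with a labelling of its modes by vertices. The *vertex set* of a pattern consists of the labels of its occupied modes. All probabilities refer to one run, so they include the cost of any post-selection. Running times are in the real-arithmetic model, with standard matrix decompositions and draws from elementary distributions available.

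## III. Methodology

This section defines the weights from which the classical algorithm samples, and states the two lemmas used to analyze it.

### A. Definitions of Weights

Let $P$ be the orthogonal projector onto a subspace $L$ of dimension $d$. A state $f$ *lives on* $L$ if $f(z)=f(Pz)$. Its photons then occupy only $d$ modes in a suitable basis, although they may be spread over all $M$ detectors.

If $\Phi$ is entire with finite norm, then $\Phi(g)=\mathbb E\,\Phi(g+\eta)$ for $\eta\sim\gamma_{L^\perp}$, by the mean value property. Hence, when $f$ lives on $L$,

$$\int_L|\Phi|^2d\gamma_L\le\|\Phi\|^2,\qquad\langle\Phi,f\rangle=\int_L\overline\Phi f\,d\gamma_L. \tag{2}$$

The probability measure $|f|^2d\gamma_L$ is the *heterodyne law* of $f$ on $L$.

Fix integers $\ell\ge1$ and $\kappa\ge21$, and let $J=\lfloor\log_2\ell\rfloor+1$. Given $g\in L$, draw $\xi\sim\gamma_L$ independently and set $h=g+\xi$. The *weight* of mode $j$ in round $i\le J$ is

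$$\omega_i(j)=|g_j|^2+2|h_j|^2+2\kappa iP_{jj}. \tag{3}$$

The *batch* $W_i$ is the pattern formed by $104\kappa^2i\ell$ independent draws of a mode, with probabilities proportional to $\omega_i$. The batches are independent given $(g,\xi)$. If $d=0$, they are zero.

We say that $(W_1,\dots,W_J)$ *captures* a pattern $v$ if

$$|(v-W_1-\dots-W_i)_+|\le\ell2^{-i}\qquad\text{for all }i\le J. \tag{4}$$

Since $\ell2^{-J}<1$, this implies $v\le W_1+\dots+W_J$.

A Gaussian state need not live on a small subspace. Algorithm 1 simulates a measurement after which the remaining state does, and then samples from the weights (3).

> **Algorithm 1: Classical capture of GBS samples**
>
> **Input:** a Gaussian state, a photon bound $m\ge1$, an integer $\kappa\ge21$.
>
> 1. Compute $B$ and draw two independent copies $c,c'$ of the vector in (1). Set $\alpha=(c+\mathrm ic')/\sqrt2$ and $\beta=(c-\mathrm ic')/\sqrt2$.
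> 2. Draw $y\in\mathbb C^M$ from the Gaussian density proportional to $\exp\left(\|By+\alpha\|^2+2\,\mathrm{Re}(\beta^Ty)-\|y\|^2\right)$.
> 3. Draw $u_j\sim\mathrm{Poi}(|(By+\alpha)_j|^2)$ independently. If $|u|>2m$, output zero patterns and stop.
> 4. Let $L$ be spanned by the complex conjugates of $\beta$ and of the rows $B_j$ with $u_j>0$. Set $g=Py$.
> 5. Draw the batches $W_1,\dots,W_J$ with $\ell=2m$.
>
> **Output:** $R_i=u+W_1+\dots+W_{i+1}$ for $1\le i\le I:=\lfloor\log_2m\rfloor+1$.

### B. Key Technical Tools

A finite set $\mathcal C$ of patterns is a *cover* of a family $\mathcal F$ if every $s\in\mathcal F$ satisfies $s\ge t$ for some $t\in\mathcal C$. Its cost at an intensity $w\in\mathbb R_+^M$ is

$$\mathrm{cost}_w(\mathcal C)=\sum_{t\in\mathcal C}\frac{w^t}{t!}.$$

For $\pi\in\mathbb R_+^M$ with $|\pi|\le1$, let $\mathsf D(N,\pi)$ be the law of the pattern formed by $N$ independent trials. Each trial returns mode $j$ with probability $\pi_j$, and nothing with probability $1-|\pi|$.

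The first lemma says that a family which is seldom captured has a cheap cover. Its proof is the fragmentation argument of Park and Pham [22], which builds on [23, 24]; see [25] for nonuniform product measures. The version we need lets the cover be built from approximations $\lambda_i$ to an unknown intensity $w$.

**Lemma 1 (Covers from Approximate Intensities).** *Let $\mathcal F$ be a family of patterns with at most $\ell$ photons. For $i\le J$, let $N_i\ge\ell$ be integers and let $\lambda_i\in\mathbb R_+^M$ satisfy $\kappa|\lambda_i|\le N_i$. There is a random cover $\mathcal C$ of $\mathcal F$ with the following property. For every $w\in\mathbb R_+^M$ such that*

$$\kappa|\lambda_i+w|\le N_i/2,\qquad4\kappa|(w-\lambda_i)_+|\le\ell2^{-i}\qquad(i\le J), \tag{5}$$

*we have*

$$\mathbb E\,\mathrm{cost}_w(\mathcal C)\le\frac{q}{1-8/\kappa}.$$

*Here $q$ is the probability that independent patterns with laws $\mathsf D(2N_i,\kappa(\lambda_i+w)/N_i)$, $i\le J$, capture a member of $\mathcal F$.*

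The second lemma is a union bound for photon counting. Its essential feature is that the cover may depend on a noisy copy of the heterodyne outcome, at no dimension-dependent cost.

**Lemma 2 (Bosonic Union Bound).** *Let the state $f$ live on $L$. Draw $g\sim|f|^2d\gamma_L$ and $\xi\sim\gamma_L$ independently. Set $h=g+\xi$ and $w_j=2|g_j|^2$. Let $\mathcal C$ be a random cover of a finite family $\mathcal F$, conditionally independent of $g$ given $h$. Then, for every $\Phi\in\mathrm{span}\{e_s:s\in\mathcal F\}$ and every measurable $E\subseteq L\times L$,*

$$\left(\iint_E|\Phi(g)f(g)|\,d\gamma_L(g)\,d\gamma_L(\xi)\right)^2\le\|\Phi\|^2\;\mathbb E\left[\mathbb I_E(g,\xi)\,\mathrm{cost}_w(\mathcal C)\right].$$

Conditioning on a Gaussian observation such as $h$ is familiar from stochastic localization [26]. It is useful here because it multiplies $\Phi$ by a holomorphic function, which preserves divisibility by monomials. The two lemmas are proved in Appendices A and B.

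## IV. Characterization of the Classical Sampler

We analyze states on a small subspace first, then general Gaussian states, and finally the graph problems.

### A. States on a Small Subspace

**Proposition 3.** *Let the state $f$ live on a subspace $L$ of dimension $d\le2\ell$. Draw $g\sim|f|^2d\gamma_L$ and form the batches of Section III A. For every family $\mathcal F$ of patterns with at most $\ell$ photons,*

$$\mathbb P\big((W_1,\dots,W_J)\text{ captures a member of }\mathcal F\big)\ge\left(1-\frac{20}\kappa\right)\mu_f(\mathcal F).$$

The state $f$ need not be Gaussian. Appendix C gives the full proof.

*Proof Sketch:* From $h$ alone we form intensities $\lambda_i$ that exceed $w$, apart from a total excess that decays geometrically in $i$. Lemma 1 gives a cover whose expected cost is controlled by the capture probability. Lemma 2 bounds $\mu_f(\mathcal F)$ by this cost. Restricting to typical $\xi$ and bounded $\|g\|$ changes the relevant integral only by explicit factors close to one, so no additive error arises. $\square$

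### B. General Gaussian States

**Theorem 4 (Classical Capture of GBS Samples).** *Let $\mu$ be the photon-count law of any Gaussian state on $M$ modes. Algorithm 1 runs in time $\mathrm{poly}(M,m,\kappa)$ and outputs patterns $R_1\le\dots\le R_I$ with*

$$|R_i|\le625\kappa^2i^2m .$$

*For every family $\mathcal F$ of patterns with at most $m$ photons,*

$$\mathbb P\Big(\exists s\in\mathcal F:\ |(s-R_i)_+|\le m2^{-i}\text{ for all }i\le I\Big)\ge\left(1-\frac{20}\kappa\right)\mu(\mathcal F)\,\mu(|s|\le m). \tag{6}$$

*On this event, $s\le R_I$.*

The full proof is in Appendix D.

*Proof Sketch:* Interfere two copies of the state, mode by mode, on balanced beam splitters. This preserves the combined count in each pair of modes and gives a bipartite Gaussian state, of the kind studied in [27]. After the pattern $u$ is observed on one half, the other half lives on a subspace of dimension at most $|u|+1$. Counting photons in that half may be hard to simulate. Its heterodyne outcome, however, can be sampled jointly with $u$ by performing the heterodyne measurement first, as in [21]. Proposition 3 then applies. $\square$

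**Corollary 5 (Coupling).** *A sample $s\sim\mu$ can be coupled with the output of Algorithm 1 so that, with probability at least $(1-20/\kappa)\,\mu(|s|\le m)^2$, we have $|(s-R_i)_+|\le m2^{-i}$ for all $i\le I$.*

*Proof.* Put $a=(1-20/\kappa)\mu(|s|\le m)$. Give each pattern $s$ with $|s|\le m$ the supply $a\mu(s)$, and give each classical output a capacity equal to its probability. Inequality (6) is Hall's condition for routing all the supply along pairs that satisfy the stated inequalities. The max-flow min-cut theorem gives such a flow. Couple the remaining masses arbitrarily. $\square$

**Remark 6.** Take $\kappa=40$ and $\delta=\mu(\mathcal F)$. The right side of (6) is at least $\delta^2/2$. It is at least $\delta/4$ if $m$ is at least twice the mean photon number. These bounds hold even for exponentially small $\delta$, and the algorithm does not know $\mathcal F$. In particular, consider any property preserved by adding photons. If GBS attains it with at most $m$ photons with probability $\delta$, then $R_I$ attains it with $O(m\log^2(2m))$ photons with probability at least $\delta^2/2$.

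### C. Consequences for Planted Biclique and Dense Subgraph Search

The strategy examined in [10] uses GBS to select a subgraph in which the planted vertices are numerous enough for a classical algorithm to find them. In a subgraph with $m$ vertices, the known algorithms need about $\sqrt m$ planted ones. The next result shows that, up to logarithmic factors, an encoding whose samples reach this level already yields a classical algorithm.

**Corollary 7.** *Fix $p\in(0,1)$. There are a constant $C=C(p)$ and a classical algorithm such that, with probability $1-o(1)$ over $G'\sim\mathrm{ER}(n,n,p,K,K)$, the following holds simultaneously for all encodings. Let $2\le\tau\le m/2$ satisfy*

$$\tau\ge C\sqrt{m\log n}\,\log(m/\tau). \tag{7}$$

*Suppose that, with probability $\delta$, a sample has at most $m$ photons and its vertex set contains at least $\tau$ planted vertices on each side. Given $G'$, $K$, $m$ and the encoding, the algorithm outputs $(\mathcal A_0,\mathcal B_0)$ with probability at least $\delta^2/4$, in time $\mathrm{poly}(n,M,m)$.*

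The proof is in Appendix E.

**Remark 8.** Suppose that the encoding is computed from $G'$ in classical polynomial time, that $m\le n^{O(1)}$, and that $\delta\ge n^{-O(1)}$ on a constant fraction of graphs. Repetition then recovers the biclique in classical polynomial time with constant probability. If recovery is classically hard for the given $K$, no such encoding exists. Condition (7) includes the case of a collision-free sample that is itself a $\tau\times\tau$ part of the planted biclique, with $\tau$ at least a large constant times $\log n$.

For dense subgraphs, the geometric decay in (6) removes the logarithmic overhead entirely.

**Corollary 9.** *There are a universal constant $c_0>0$ and a classical polynomial-time algorithm with the following property. Its input is a graph with nonnegative edge weights, any encoding of it, and an integer $k\ge2$. Suppose that, with probability $\delta$, a sample has at most $k$ photons and its vertex set $S$ satisfies $e(S)\ge\theta$. Then, with probability at least $\delta^2/2$, the algorithm outputs at most $k$ vertices spanning weight at least $c_0\theta$.*

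The proof is in Appendix F. Thus taking the best of polynomially many samples with at most $k$ photons, from a classically computed encoding, improves on the best classical approximation ratio by at most a constant factor.

## V. Discussion

We comment on the scope of the results and record an extension beyond Gaussian states.

*a. Scope.* Theorem 4 concerns what a sample contains. It says nothing about parities of photon counts or the value of a signed hafnian, so it is consistent with the conjectured hardness of sampling. Several runs with settings fixed in advance are covered, since their joint state is Gaussian. Encodings that depend on earlier samples in a way that cannot be reproduced classically are not covered. With threshold detectors, $m$ must bound the number of photons and not only the number of clicks. Our constants are large, and constant-factor or polynomial advantages remain possible.

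*b. Size of the Overhead.* We do not know whether $\log^2m$ can be reduced for exact containment. Proposition 3 needs at least one logarithm. If each of $\ell$ modes holds one photon, conditionally independent, identically distributed draws collect all of them with constant probability only after $\Omega(\ell\log\ell)$ trials.

*c. Fock-State Boson Sampling.* Proposition 3 also applies to the model of Aaronson and Arkhipov [6].

**Theorem 10.** *Send a Fock state with $m\ge1$ photons through any given interferometer, and let $s$ be the output pattern. For every integer $\kappa\ge21$, a classical algorithm running in time $\mathrm{poly}(M,m,\kappa)$ outputs a pattern $R$ with $|R|=O(\kappa^2m\log^2(2m))$. The two patterns can be coupled so that $s\le R$ with probability at least $1-20/\kappa$.*

The proof is in Appendix G.

## VI. Conclusion

A GBS sample with a bounded number of photons can be captured by a moderately larger classical sample, whatever the Gaussian state. Signs, phases and displacements therefore give no superpolynomial advantage in producing samples rich enough in planted vertices to satisfy (7). They give at most a constant-factor gain in the weight spanned by a sample of at most $k$ photons. It remains open whether other kinds of post-processing, or adaptive reprogramming of the device, can help with planted bicliques.

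## Appendix A: Proof of Lemma 1

Write $\ell_i=\ell2^{-i}$.

**Step 1: Construct the cover.** Draw $U_i\sim\mathsf D(N_i,\kappa\lambda_i/N_i)$ independently, and set $\mathcal H_0=\mathcal F$. In round $i$, take the minimal elements, in the coordinatewise order, of

$$\{(s-U_i)_+:s\in\mathcal H_{i-1}\}.$$

Put those of size at most $\ell_i$ in $\mathcal H_i$ and the others in $\mathcal C_i$. Each member of $\mathcal H_{i-1}$ dominates a member of $\mathcal H_i\cup\mathcal C_i$. Therefore

$$\mathcal C=\mathcal C_1\cup\dots\cup\mathcal C_J\cup\mathcal H_J$$

covers $\mathcal F$. Its law does not involve $w$.

By induction, each member of $\mathcal H_i$ equals $(s-U_1-\dots-U_i)_+$ for some $s\in\mathcal F$ satisfying

$$|(s-U_1-\dots-U_a)_+|\le\ell_a\qquad\text{for all }a\le i. \tag{A1}$$

**Step 2: Bound one round.** Fix $i$, condition on $U_1,\dots,U_{i-1}$, and fix an integer $k\in(\ell_i,\ell_{i-1}]$. Put

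$$N=N_i,\qquad\pi=\frac{\kappa\lambda_i}N,\qquad\tilde\pi=\frac{\kappa\max(\lambda_i,w)}N,\qquad X=|(w-\lambda_i)_+|.$$

Let $U$ be a value of $U_i$, let $|t|=k$, and set $Z=U+t$. The multinomial probabilities are

$$\mathsf D(N,\pi)(U)=\frac{N!\,\pi^U(1-|\pi|)^{N-|U|}}{U!\,(N-|U|)!},\qquad\mathsf D(N+k,\tilde\pi)(Z)=\frac{(N+k)!\,\tilde\pi^Z(1-|\tilde\pi|)^{N-|U|}}{Z!\,(N-|U|)!}.$$

We have $\pi^Uw^t\le(N/\kappa)^k\tilde\pi^Z$ and $N!\,N^k\le(N+k)!$. By (5), $|\tilde\pi|\le1/2$ and

$$\left(\frac{1-|\pi|}{1-|\tilde\pi|}\right)^{N-|U|}\le\left(1+\frac{2\kappa X}N\right)^N\le e^{\ell_i/2}\le2^k .$$

Together these give

$$\mathsf D(N,\pi)(U)\,\frac{w^t}{t!}\le\left(\frac2\kappa\right)^k\binom Zt\,\mathsf D(N+k,\tilde\pi)(Z). \tag{A2}$$

Call $Z$ *successful* if it dominates a member of $\mathcal H_{i-1}$, and fix one such member $s(Z)$ depending only on $Z$.

Suppose that $t\in\mathcal C_i$ when $U_i=U$. Then $Z=U+t$ is successful, and $(s(Z)-U)_+\le t$. Minimality of $t$ forces equality. Hence $t\le s(Z)$, and $Z_j=s(Z)_j$ whenever $t_j>0$. In particular, $\binom Zt=\binom{s(Z)}t$.

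The pair $(Z,t)$ determines $(U,t)$, and

$$\sum_{t\le s(Z),\,|t|=k}\binom{s(Z)}t=\binom{|s(Z)|}k\le2^{2\ell_i}\le4^k .$$

Summing (A2) therefore yields

$$\mathbb E\Big[\sum_{t\in\mathcal C_i,\,|t|=k}\frac{w^t}{t!}\,\Big|\,U_1,\dots,U_{i-1}\Big]\le\left(\frac8\kappa\right)^k\mathbb P(Z\text{ is successful}\mid U_1,\dots,U_{i-1}), \tag{A3}$$

where $Z\sim\mathsf D(N+k,\tilde\pi)$ is independent of the earlier rounds.

**Step 3: Sum over the rounds.** If $Z$ is successful, (A1) shows that $(U_1,\dots,U_{i-1},Z,0,\dots,0)$ captures a member of $\mathcal F$. Since $k\le\ell\le N$, these patterns can be coupled below the patterns that define $q$. Capture is preserved when patterns are enlarged. So the expectation of the right side of (A3) is at most $(8/\kappa)^kq$.

The intervals $(\ell_i,\ell_{i-1}]$ are disjoint, so each $k\ge1$ occurs in at most one round. Finally, $\ell_J<1$ gives $\mathcal H_J\subseteq\{0\}$. This set is nonempty only if $(U_1,\dots,U_J)$ captures a member of $\mathcal F$, so its expected cost is at most $q$. Thus

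$$\mathbb E\,\mathrm{cost}_w(\mathcal C)\le q\sum_{k\ge0}(8/\kappa)^k=\frac q{1-8/\kappa}.\qquad\square$$

## Appendix B: Proof of Lemma 2

Let $\mathbb E_0$ denote expectation when $g$ and $\xi$ are independent with law $\gamma_L$, and $\mathcal C$ is drawn from its given conditional law at $h=g+\xi$. The law in the lemma has density $|f(g)|^2$ with respect to this reference law.

**Step 1: Localize at $h$.** Define the entire functions

$$k_h(z)=\exp\left(\frac{\langle h,z\rangle}{\sqrt2}-\frac{\|h\|^2}4\right),\qquad\Phi_h(z)=\Phi(z/\sqrt2)\,k_h(z).$$

They satisfy $|k_h(z)|^2e^{-\|z\|^2}=e^{-\|z-h/\sqrt2\|^2}$. Under $\mathbb E_0$, the vector $(g-\xi)/\sqrt2$ has law $\gamma_L$ and is independent of $(h,\mathcal C)$. Hence

$$\text{given }(h,\mathcal C),\text{ the vector }\sqrt2\,g\text{ has law }|k_h|^2d\gamma_L. \tag{B1}$$

Similarly, with $\zeta\sim\gamma$ independent of $h$,

$$\mathbb E_0\|\Phi_h\|^2=\mathbb E_0\left|\Phi\left(h/2+\zeta/\sqrt2\right)\right|^2 .$$

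The argument of $\Phi$ is a circular Gaussian vector with covariance $P+\frac12(1-P)$. Adding an independent circular Gaussian with covariance $\frac12(1-P)$ makes it standard. The mean value property and Jensen's inequality give

$$\mathbb E_0\|\Phi_h\|^2\le\|\Phi\|^2. \tag{B2}$$

**Step 2: Divide by the monomials of the cover.** Expand $\Phi_h=\sum_s\phi_se_s$. Each $s$ with $\phi_s\ne0$ dominates a member of $\mathcal F$, and hence a member of $\mathcal C$. Let $t(s)$ be the first such member of $\mathcal C$ in a fixed order. Since $e_s=\binom st^{-1/2}e_te_{s-t}$ for $t\le s$,

$$\Phi_h=\sum_{t\in\mathcal C}e_t\,\Phi_{h,t},\qquad\Phi_{h,t}=\sum_{s:\,t(s)=t}\phi_s\binom st^{-1/2}e_{s-t}.$$

Orthonormality gives

$$\sum_{t\in\mathcal C}\|\Phi_{h,t}\|^2\le\|\Phi_h\|^2. \tag{B3}$$

Now $|e_t(\sqrt2g)|^2=w^t/t!$. Cauchy–Schwarz at the point $\sqrt2g$ gives

$$|\Phi(g)|^2\le\mathrm{cost}_w(\mathcal C)\,Q,\qquad Q:=\frac{\sum_{t\in\mathcal C}|\Phi_{h,t}(\sqrt2g)|^2}{|k_h(\sqrt2g)|^2}. \tag{B4}$$

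**Step 3: Integrate.** By (B1), (2) and (B3),

$$\mathbb E_0[Q\mid h,\mathcal C]=\sum_{t\in\mathcal C}\int_L|\Phi_{h,t}|^2d\gamma_L\le\|\Phi_h\|^2 .$$

So $\mathbb E_0Q\le\|\Phi\|^2$ by (B2). By (B4) and Cauchy–Schwarz,

$$\big(\mathbb E_0[\mathbb I_E|\Phi(g)f(g)|]\big)^2\le\mathbb E_0Q\cdot\mathbb E_0\left[\mathbb I_E|f(g)|^2\,\mathrm{cost}_w(\mathcal C)\right],$$

which proves the lemma. $\square$

## Appendix C: Proof of Proposition 3

If $d=0$, then $f$ is the vacuum and the zero pattern is always captured. Assume that $d\ge1$ and that $\delta:=\mu_f(\mathcal F)>0$. Let $q^*$ be the capture probability in the proposition.

**Step 1: Control the noise.** Put

$$Y_i=\sum_j\left(|\xi_j|^2-\kappa iP_{jj}\right)_+ .$$

Each $|\xi_j|^2$ is exponential with mean $P_{jj}$, and $\sum_jP_{jj}=d$. Therefore $\mathbb E\|\xi\|^2=d$ and $\mathbb EY_i=de^{-\kappa i}$. Define

$$\Xi=\left\{\xi:\ \|\xi\|^2\le\kappa\ell,\quad16\kappa Y_i\le\ell2^{-i}\text{ for all }i\le J\right\}.$$

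Markov's inequality, with $d\le2\ell$ and $\kappa\ge21$, gives

$$1-\gamma_L(\Xi)\le\frac2\kappa+32\kappa\sum_{i\ge1}(2e^{-\kappa})^i\le\frac3\kappa. \tag{C1}$$

Let $E=\{(g,\xi):\|g\|^2\le\kappa\ell,\ \xi\in\Xi\}$.

**Step 2: Choose the cover from $h$.** Set

$$w_j=2|g_j|^2,\qquad\lambda_{i,j}=4|h_j|^2+4\kappa iP_{jj},\qquad N_i=52\kappa^2i\ell .$$

If $\kappa|\lambda_i|\le N_i$ for all $i$, draw $\mathcal C$ from Lemma 1. Otherwise put $\mathcal C=\{0\}$. This choice uses only $h$ and fresh randomness.

On $E$ we have $\|h\|^2\le4\kappa\ell$, and so

$$|\lambda_i+w|\le16\kappa\ell+8\kappa i\ell+2\kappa\ell\le26\kappa i\ell=\frac{N_i}{2\kappa}.$$

Also $w_j\le4|h_j|^2+4|\xi_j|^2$, so $|(w-\lambda_i)_+|\le4Y_i$. Both conditions in (5) thus hold on $E$.

We have $\lambda_i+w=2\omega_i$, and $W_i$ consists of $2N_i$ draws from this vector after normalization. On $E$, it therefore stochastically dominates $\mathsf D(2N_i,\kappa(\lambda_i+w)/N_i)$. Apply Lemma 1 conditionally on $(g,\xi)\in E$ and average:

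$$\mathbb E\left[\mathbb I_E\,\mathrm{cost}_w(\mathcal C)\right]\le\frac{q^*}{1-8/\kappa}. \tag{C2}$$

**Step 3: Choose the test function.** For $0\le k\le\ell$, let $f_k$ be the orthogonal projection of $f$ onto $\mathrm{span}\{e_s:s\in\mathcal F,\ |s|=k\}$. Then $\sum_k\|f_k\|^2=\delta$. Since $k+d\le3\ell$, Markov's inequality gives

$$\rho_k:=\mathbb P\big(\mathrm{Gamma}(k+d,1)\le\kappa\ell\big)\ge1-3/\kappa .$$

Homogeneous polynomials of different degrees are orthogonal on each sphere of $L$ centered at the origin. Integrating in polar coordinates and using (2), we get

$$\int_{\|g\|^2\le\kappa\ell}\overline{f_k}\,f\,d\gamma_L=\rho_k\int_L\overline{f_k}\,f\,d\gamma_L=\rho_k\|f_k\|^2 .$$

Take $\Phi=\sum_kf_k/\rho_k$. Because $E$ is a product set,

$$\iint_E\overline{\Phi(g)}f(g)\,d\gamma_L(g)\,d\gamma_L(\xi)=\gamma_L(\Xi)\,\delta,\qquad\|\Phi\|^2\le\frac\delta{(1-3/\kappa)^2}.$$

Lemma 2, together with (C1) and (C2), now gives

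$$q^*\ge(1-3/\kappa)^4(1-8/\kappa)\,\delta\ge(1-20/\kappa)\,\delta.\qquad\square$$

## Appendix D: Proof of Theorem 4

**Step 1: Interfere two copies.** Condition on $c,c'$ and define

$$\Psi(x,y)=\psi_{B,c}\left(\frac{x+y}{\sqrt2}\right)\psi_{B,c'}\left(\frac{\mathrm i(x-y)}{\sqrt2}\right)=a\exp\left(x^T(By+\alpha)+\beta^Ty\right),$$

where $a$ is a normalizing constant. The change of variables is unitary on each coordinate pair. It therefore preserves the norm, and it preserves the total degree in each pair.

Let $(u,v)$ be the photon counts of $\Psi$ in the $x$ and $y$ modes. After averaging over $c,c'$,

$$u+v\text{ has the law of }s+s',\text{ where }s,s'\sim\mu\text{ are independent.} \tag{D1}$$

**Step 2: Identify the variables of the algorithm.** Expanding in $x$ gives

$$\Psi(x,y)=\sum_ue_u(x)F_u(y),\qquad F_u(y)=a\,\frac{(By+\alpha)^u}{\sqrt{u!}}\,e^{\beta^Ty}.$$

So $u$ has probability $\|F_u\|^2$. Given $u$, the pattern $v$ has law $\mu_{f_u}$, where $f_u=F_u/\|F_u\|$.

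Consider the joint law $|F_u(y)|^2d\gamma(y)$ of $(u,y)$. Summing over $u$ shows that $y$ has the density in line 2 of Algorithm 1. This is a nondegenerate Gaussian density because $\|B\|<1$. Given $y$, the coordinates of $u$ are the independent Poisson variables of line 3. The algorithm thus samples this joint law exactly. In particular, its $u$ has the correct law, and given $(c,c',u)$ its $y$ has law $|f_u|^2d\gamma$.

If $\bar b\in L$, then $b^Ty=b^TPy$. By the definition of $L$ in line 4, the state $f_u$ therefore lives on $L$, and $g=Py$ has conditional law $|f_u|^2d\gamma_L$. When $|u|\le2m$, we have $d\le2m+1\le2\ell$.

**Step 3: Apply Proposition 3.** For $|u|\le2m$, let

$$\mathcal F_u=\{v:\ |v|\le2m,\ u+v\ge s\text{ for some }s\in\mathcal F\}.$$

By (D1),

$$\mathbb P(|u|\le2m,\ v\in\mathcal F_u)\ge\mathbb P(s\in\mathcal F,\ |s'|\le m)=\mu(\mathcal F)\,\mu(|s|\le m).$$

Apply Proposition 3 conditionally on $(c,c',u)$ and average. With at least the probability claimed in (6), the batches capture some $v\in\mathcal F_u$. Choose $s\in\mathcal F$ with $s\le u+v$. Since $J=I+1$, for every $i\le I$ we have

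$$|(s-R_i)_+|\le|(v-W_1-\dots-W_{i+1})_+|\le m2^{-i}.$$

For $i=I$ the right side is less than one, so $s\le R_I$. Finally,

$$|R_i|\le2m+104\kappa^2m(i+1)(i+2)\le625\kappa^2i^2m .$$

The algorithm uses linear algebra in dimension $O(M)$ and polynomially many elementary draws. $\square$

## Appendix E: Proof of Corollary 7

Take $\kappa=40$ and put $C_1=625\kappa^2$. Condition (7) and $m\ge2\tau$ imply $\tau\ge\frac12C^2\log n$. We may assume that $K\ge\frac12C^2\log n$, since otherwise $\delta=0$. The decoding below is a standard spectral estimate followed by a clean-up, in the manner of [3].

**Step 1: Properties of a typical graph.** Let $A$ be the biadjacency matrix. Define $Y_{ab}=(A_{ab}-p)/(1-p)$ and $H=Y-\mathbf 1_{\mathcal A_0}\mathbf 1_{\mathcal B_0}^T$. Put $r_0=\lceil3\log_{1/p}n\rceil$. For $C$ large enough and some $C_2=C_2(p)$, the following hold with probability $1-o(1)$.

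1. Every submatrix $H'$ of $H$ with $r$ rows and columns in total satisfies $\|H'\|^2\le C_2r\log n$.
2. No $r_0\times r_0$ biclique has a side consisting entirely of non-planted vertices.
3. Every non-planted vertex has at most $(1+p)K/2$ planted neighbors.

For the first property, condition on the planted sets. The entries of $H$ are independent and centered, and each lies in an interval of length $1/(1-p)$. For unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(|x^TH'y|>a)\le2e^{-2(1-p)^2a^2}$. The norm of $H'$ is at most twice the maximum over a pair of $1/4$-nets, which involves at most $9^r$ pairs. A union bound over these pairs, over the at most $(2n)^r$ submatrices, and over $r$ proves the claim.

The second property fails with probability at most $2n^{2r_0}p^{r_0^2}=o(1)$. The third fails with probability at most $2ne^{-(1-p)^2K/2}=o(1)$. None of the three depends on the encoding.

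We take $C$ large enough that $r_0<(1-p)K/2$ and $\tau\ge4r_0$. The planted biclique is then the only $K\times K$ biclique. Indeed, by property 2, each side of any such biclique has fewer than $r_0$ non-planted vertices. By property 3, a non-planted vertex cannot be adjacent to the whole opposite side.

**Step 2: Obtain a set rich in planted vertices.** Let $i=\lceil\log_2(2m/\tau)\rceil$. Then $i\le I$ and $i\le3\log_2(m/\tau)$. Let $S_i$ be the vertex set of $R_i$, and put $\mathcal A=\mathcal A_0\cap S_i$ and $\mathcal B=\mathcal B_0\cap S_i$. By Theorem 4, with probability at least $\delta^2/2$,

$$|\mathcal A|,|\mathcal B|\ge\tau/2,\qquad|S_i|\le C_1i^2m .$$

Assume this event. Let $H'$ be the submatrix of $H$ on $S_i$, and let $\hat Y$ be a best rank-one approximation to the submatrix of $Y$ on $S_i$. The matrix $\hat Y-\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}^T$ has rank at most two and operator norm at most $2\|H'\|$. For $C$ large enough, (7) gives

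$$\|\hat Y-\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}^T\|_F^2\le8C_1C_2i^2m\log n\le\frac{\tau^2}{64}\le\frac{|\mathcal A||\mathcal B|}{16}.$$

Some column of $\hat Y$ is therefore within squared distance $|\mathcal A|/16$ of $\mathbf 1_{\mathcal A}$. Thresholding it at $1/2$ gives a set $\mathcal A'$ with $|\mathcal A'\triangle\mathcal A|\le|\mathcal A|/4$.

**Step 3: Recover the biclique.** Since $|\mathcal A|\ge2r_0$, a random $r_0$-subset of $\mathcal A'$ is entirely planted with probability at least $2^{-r_0}$. In that case its common neighborhood $\mathcal B'$ contains $\mathcal B_0$ and, by property 2, fewer than $r_0$ other vertices. By property 3, the vertices with at least $K$ neighbors in $\mathcal B'$ are exactly those of $\mathcal A_0$, and their common neighborhood is $\mathcal B_0$.

The algorithm tries every $i\le I$ and every column, with $2^{r_0}=n^{O(1)}$ random subsets for each. It outputs any $K\times K$ biclique that it finds. Given the event of Step 2, it succeeds with probability at least $1-e^{-1}>1/2$. $\square$

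## Appendix F: Proof of Corollary 9

Run Algorithm 1 with $m=k$ and $\kappa=40$, and put $C_1=625\kappa^2$. Let $S_i$ be the vertex set of $R_i$, and let $S_0=\emptyset$. Always $|S_i|\le C_1i^2k$. With probability at least $\delta^2/2$, there is a set $S$ with

$$e(S)\ge\theta,\qquad|S\setminus S_i|\le k2^{-i}\quad(0\le i\le I). \tag{F1}$$

**Step 1: Form the candidates.** We use neighbor selection and greedy peeling, as in [4, 28]. All degrees are weighted. For each $1\le i\le I$, define three sets, taking all available vertices if there are too few.

- $T_i$ consists of $S_i$ and the $k$ vertices outside $S_i$ with the largest weight into $S_i$. Write $E_i=e(T_i)$.
- $X_i$ consists of the $\lfloor k/(2i^2)\rfloor$ vertices of largest degree in the graph induced on $T_i$.
- $Y_i$ is obtained from $T_i$ by repeatedly deleting a vertex of least degree until at most $k$ remain.

The set $X=\bigcup_iX_i$ has at most $k\pi^2/12\le k$ vertices. The algorithm outputs the heaviest of $X,Y_1,\dots,Y_I$.

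A deletion from a set of $r$ vertices retains at least a fraction $1-2/r$ of the weight. Since $|T_i|\le2C_1i^2k$,

$$e(Y_i)\ge\frac{k(k-1)}{(2C_1i^2k)^2}\,E_i\ge\frac{E_i}{8C_1^2i^4}. \tag{F2}$$

**Step 2: Charge the edges missed by $X$.** Put $D_i=4i^2E_i/k$. A vertex outside $T_i$ has weight at most $E_i/k\le D_i$ into $S_i$. A vertex of $T_i\setminus X_i$ has degree at most $2E_i/(|X_i|+1)\le D_i$ within $T_i$.

The *level* of an edge inside $S$ is the least $i$ for which $S_i$ contains one of its endpoints. It exists because $S\subseteq S_I$. Both endpoints of a level-$i$ edge lie in $S\setminus S_{i-1}$, which has at most $k2^{1-i}$ vertices by (F1).

Consider a level-$i$ edge that is not inside $X$. If one endpoint lies outside $T_i$, the other lies in $S_i$, and we charge the edge to the former. Otherwise both lie in $T_i$, and we charge it to an endpoint outside $X_i$. Each vertex receives total charge at most $D_i$ at level $i$. Using (F2),

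$$\theta\le e(X)+\sum_{i}k2^{1-i}D_i\le e(X)+64C_1^2\sum_ii^62^{-i}\,e(Y_i).$$

The series $\sum_ii^62^{-i}$ converges, so one of the candidates has weight at least $c_0\theta$ for a universal $c_0>0$. $\square$

## Appendix G: Proof of Theorem 10

Let input mode $a$ hold $n_a$ photons, and let $U$ be the interferometer. The output state is

$$f(z)=\prod_{a:\,n_a>0}\frac{\zeta_a(z)^{n_a}}{\sqrt{n_a!}},\qquad\zeta_a(z)=\sum_jU_{ja}z_j .$$

It lives on the span $L$ of the conjugates of the occupied columns of $U$, which has dimension at most $m$. The $\zeta_a$ are orthonormal coordinates on $L$. Under $|f|^2d\gamma_L$ they are independent, with uniform phases and $|\zeta_a|^2\sim\mathrm{Gamma}(n_a+1,1)$. The heterodyne law can therefore be sampled efficiently.

Apply Proposition 3 with $\ell=m$, and output $R=W_1+\dots+W_J$. Then $|R|=52\kappa^2mJ(J+1)$. The flow argument of Corollary 5 gives the coupling. $\square$
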